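# The Exact Complexity of Minimising the Rank Aggregation Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When votes are noisy observations of a true ranking, a natural aggregate is a ranking with the smallest *error*, that is, the smallest expected Kendall-tau distance to the truth. De Weerdt, Gerding and Stein proved that evaluating the error of a given ranking is #P-hard for noiseless incomplete votes. They asked whether *finding* a ranking of minimum error under Mallows' model is #P-hard too. We show that it is, at every fixed rational noise level, and we classify the associated winner problem exactly. Deciding whether a candidate heads a minimum-error ranking is complete, under many-one reductions, for polynomial time with one #P query followed by NP queries. In particular, it is many-one hard for the whole polynomial hierarchy. This holds with four complete votes when there is noise, and for partial orders of height three when there is none.

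**Keywords:** Social choice theory; rank aggregation; Mallows' model; counting complexity

## 1. INTRODUCTION

In peer grading, crowdsourcing and meta search, votes can be treated as imperfect reports of an unknown correct ranking. Under Mallows' noise model [16], the most likely ranking is the one chosen by Kemeny's rule [23]. However, a user who pays for each wrongly ordered pair is better served by the ranking closest to the truth in expectation.

De Weerdt, Gerding and Stein [7] studied this second objective. Their hardness theorem concerns the evaluation of one given ranking, for incomplete votes without noise. It does not rule out an efficient optimal voting rule, since a rule might find the best ranking without computing its error. They left the #P-hardness of this task open.

We settle the question with the following contributions. (i) We show that any linear ordering problem whose weights are differences of #P values can be planted at the top of the minimum-error ranking. (ii) We deduce that a single minimum-error ranking suffices to evaluate any #P function. (iii) We prove that the winner problem is complete for the class $\mathrm{P^{NP}}\circ\#\mathrm P$ defined below. (iv) We prove that comparing the errors of two rankings is PP-complete, which extends the theorem of [7] to noisy, complete votes. The winner problem is therefore harder than the comparison problem unless PP contains the polynomial hierarchy.

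Section 2 fixes the model. Section 3 builds votes whose posterior distribution encodes permanents, and Section 4 uses them to prove the results. We review earlier work in Section 5 and conclude in Section 6.

## 2. MODEL

Let $A$ be a set of $m$ candidates. A vote is a linear order on a subset of $A$, and is *complete* if it orders all of $A$. For a list $D$ of votes, let $n_{ij}$ count those that place $i$ above $j$. Fix a rational $p\in(\frac12,1]$. As in [7], the true ranking $\tau$ has posterior distribution
$$\Pr[\tau]\ \propto \prod_{i\succ_\tau j}p^{n_{ij}}(1-p)^{n_{ji}}.$$
For complete votes this is Mallows' model with a uniform prior. For $p=1$ the votes must be consistent, we set $0^0=1$, and $\tau$ is a uniform linear extension of the partial order they generate.

Let $K(\pi,\tau)$ count the pairs that $\pi$ and $\tau$ order differently. The error of $\pi$ is $\text{KT-error}(\pi,D)=\mathbb E\,K(\pi,\tau)$, and a ranking that minimises it is *optimal*. Define the posterior *margins*, and the *score* of $\pi$ for an antisymmetric matrix $g$, by
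$$w_{ij}=\Pr[i\succ_\tau j]-\Pr[j\succ_\tau i],\qquad \langle\pi,g\rangle=\sum_{i\succ_\pi j}g_{ij}.$$
Then
$$\text{KT-error}(\pi,D)=\tfrac12\tbinom m2-\tfrac12\langle\pi,w\rangle.\tag{1}$$
The problem WINNER asks, given $D$ and a candidate, whether that candidate is first in some optimal ranking.

**Definition 1.** *A language $Q$ is in $\mathrm{P^{NP}}\circ\#\mathrm P$ if there are $f\in\#\mathrm P$ and $Q'\in\mathrm{P^{NP}}$ such that $x\in Q\iff(x,f(x))\in Q'$.*

This class lies in $\mathrm{P^{\#P}}$ and contains every language decidable in polynomial time with one #P query. It therefore contains PP, ⊕P and, by Toda's theorem [21], the polynomial hierarchy PH.

Write $\#\varphi$ for the number of satisfying assignments of a formula $\varphi$. Besides the parsimonious Cook–Levin reduction, we use two classical results.

* **Valiant [22].** From a 3-CNF formula $\varphi$ one can compute in polynomial time a polynomially bounded integer $t$ and a matrix with entries in $\{-1,0,1,2,3\}$ whose permanent is $4^t\,\#\varphi$.
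* **Khinchine [11, Section V.9].** A random variable with a non-increasing density on $[0,M]$ is distributed as $UZ$, where $U$ is uniform on $[0,1]$ and $Z\in[0,M]$ is independent of $U$.

Constants in $O(\cdot)$ depend only on $p$.

## 3. ENCODING COUNTS IN VOTES

We first turn posterior probabilities into integrals of products of linear factors. All these factors are non-negative. We then use symmetry to produce signed factors, and combine those into permanents.

### 3.1 Networks

A *network* is a bipartite graph with *upper* and *lower* vertices, in which some upper vertices are designated *contenders*. Given a network and an odd number $N$, form a directed graph $G$ on the following candidates:

* the vertices of the network;
* a *link* $\ell$ for each edge $uv$, where $u$ is upper, with arcs $u\to\ell\to v$;
* $N$ *separators*, each with arcs from all upper vertices and to all lower vertices;
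* $L$ *leaves* for each contender, each with one arc from that contender.

Here $q=((1-p)/p)^2$ and $L=\lceil30m_0/(1-q)\rceil$, where $m_0$ is the number of candidates other than leaves. Let $\mathrm{back}(\tau)$ count the arcs $i\to j$ with $j\succ_\tau i$.

**Lemma 1.** *One can construct in polynomial time votes with posterior proportional to $q^{\mathrm{back}(\tau)}$. For $p<1$ they are four complete votes. For $p=1$ they are votes on pairs, generating a partial order whose chains have at most three elements.*

*Proof.* For $p=1$, use the arcs as votes. For $p<1$, split the arcs into two groups. The first consists of the arcs from upper vertices to links and leaves, and from separators to lower vertices. The second consists of all other arcs.

Each group is a vertex-disjoint union of complete bipartite graphs $A_i\to A_i'$, where we treat an isolated candidate as a block with $A_i'$ empty. For each group, cast the vote $A_1A_1'A_2A_2'\cdots$. Cast a second vote that reverses the order of the blocks and the order within each $A_i$ and $A_i'$, but keeps $A_i$ above $A_i'$. These two votes agree exactly on the arcs of the group. The four votes therefore split $3:1$ on arcs and $2:2$ on other pairs. □

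Draw positions $t\in[0,1]^A$ with density proportional to $q^{\mathrm{back}}$, where smaller positions are ranked higher. The resulting ranking has the posterior distribution.

**Lemma 2.** *Every optimal ranking places the contenders above all other candidates.*

*Proof.* Put $\eta=1/(10m_0)$. Integrating out the leaves gives each contender $a$ the factor $(1-(1-q)t_a)^L$. A contender has no incoming arcs. So, given the other non-leaves, the density of $t_a$ is this factor times a non-increasing function. Hence
$$\Pr[t_a>\eta]\le(1-(1-q)\eta)^L\le e^{-3}.$$

Now apply $t\mapsto\eta+(1-\eta)t$ to all candidates that are neither contenders nor leaves. This creates no backward arc, and its Jacobian is at least $(1-\eta)^{m_0}\ge0.9$. Each of these candidates thus has position greater than $\eta$ with probability at least $0.9$. The same holds for a leaf, whose conditional density is non-decreasing.

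A contender therefore precedes any given non-contender with probability at least $0.85$. By (1), a ranking with a non-contender directly above a contender is improved by exchanging them. □

Let $\omega$ denote the positions of the separators, and $t^*$ their median. Let $\Omega$ be the event that $t_u<t^*<t_v$ for all upper $u$ and lower $v$. Put $M=q/2+(1-q)t^*$ and give upper and lower vertices the *values*
$$X_u=M-(1-q)t_u,\qquad X_v=1-M-(1-q)(1-t_v).$$
Among upper vertices, a larger value means a higher rank.

**Lemma 3.**

1. *$\Pr[\text{not }\Omega]\le m^2q^{N/2}$.*
2. *Given $\Omega$ and $\omega$, there are distributions $\mu$ and $\nu$ with non-decreasing densities on $[0,M]$ and $[0,1-M]$ such that the values have density proportional to*
$$\prod_{\text{contenders }a}(1-M+X_a)^L\prod_{\text{edges }uv}(X_u+X_v)\tag{2}$$
*with respect to independent draws from $\mu$ for upper vertices and from $\nu$ for lower vertices.*
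3. *Given $\Omega$, with probability at least $\frac12$ both $\mu$ and $\nu$ have variance at least $(1-q)^2/(192m^2)$.*

*Proof.* An upper vertex below the median separator has more than $N/2$ backward arcs. Moving it to the top removes them and creates none, and this map on rankings is at most $m$-to-one. Lower vertices are symmetric. A union bound gives the first statement.

For the second, integrating out a link gives $q+(1-q)(t_v-t_u)=X_u+X_v$. Integrating out a leaf gives $1-(1-q)t_a=1-M+X_a$. The separators give an upper vertex at position $t<t^*$ the weight $q^{j(t)}$, where $j(t)$ counts the separators with position less than $t$. This weight is non-increasing in $t$. Normalising it and passing to values defines $\mu$, and $\nu$ is defined symmetrically.

For the third, the sorted positions are uniform order statistics, independent of the ranking and hence of $\Omega$. With probability at least $\frac12$ they all lie in $[\frac1{4m},1-\frac1{4m}]$. In that case both densities are at most $4m/(1-q)$. A density bounded by $B$ has variance at least $1/(12B^2)$. □

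For the rest of this section, fix $\omega$. We identify vertices with their values, and $\mathbb E$ refers to independent draws from $\mu$ and $\nu$. Let $\alpha,\alpha'$ be the means of $\mu,\nu$, let $\sigma,\sigma'$ be their standard deviations, and put $\rho=\sigma\sigma'$. Every factor in (2) lies in $[0,1]$.

**Lemma 4.**

1. *$\alpha^2\ge3\sigma^2$, and the third central moment $\kappa$ of $\mu$ is at most zero.*
2. *$\alpha+\alpha'\ge\frac12$, $\ \rho\le\frac1{36}$, and $\alpha,\alpha',\sigma,\sigma'\ge3\rho$.*
3. *The density of $\mu$ is at least $\rho^2$ on $[M-\rho,M]$.*

*Proof.* For $X\sim\mu$, write $M-X=UZ$ by Khinchine's theorem, and put $z=\mathbb EZ$. Then $\alpha=M-z/2\ge M/2$, and
$$\sigma^2=\frac{\mathbb EZ^2}3-\frac{z^2}4\le\frac{Mz}3-\frac{z^2}4\le\frac{M^2}9,\qquad \kappa=-\tfrac14\mathbb E[Z(Z-z)^2].$$
It follows that $\alpha^2-3\sigma^2\ge(M-z)^2$. The same bounds hold for $\nu$ with $1-M$ in place of $M$, and they give the first two statements. Finally,
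$$9\rho^2\le\sigma^2\le\mathbb E(M-X)^2\le\rho^2+\Pr[X<M-\rho].$$
The third statement follows because the density is non-decreasing and $M\le1$. □

We also use an elementary inequality. Let $P$ be a polynomial with non-negative coefficients in the values, and let $X$ be one of the values. Since $\mathbb EX^{j+1}\ge\mathbb EX\,\mathbb EX^j$,
$$\mathbb E[XP]\ge\mathbb EX\,\mathbb EP,\qquad \mathbb EP\ge P(\text{means}).\tag{3}$$

### 3.2 Two Gadgets

A *pair* $x=(x_0,x_1)$ consists of two distinct upper vertices. We write $\Delta x=x_0-x_1$, and *flipping* $x$ means exchanging its two values. The *factor* of a gadget is the expectation, over its private vertices, of the product of its edge factors.

The first gadget is that of Cai, Fürer and Immerman [4]. The *parity gadget* on disjoint pairs $x,y,z$ has six private lower vertices $\bar x_i,\bar y_i,\bar z_i$, for $i\in\{0,1\}$, joined to $x_i,y_i,z_i$ respectively. For each triple $(i,j,l)\in\{0,1\}^3$ of odd sum, it also has a private upper vertex joined to $\bar x_i,\bar y_j,\bar z_l$.

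**Lemma 5.** *The parity gadget has factor $S+\gamma\,\Delta x\,\Delta y\,\Delta z$, where $\gamma\ge\rho^{18}$ is a constant. The function $S$ is unchanged by flipping any pair and satisfies $\rho^{18}\le S\le1$. The second summand has absolute value at most $1$.*

*Proof.* Call the factor $F$. Each of the 18 edges has a private lower endpoint, so $\rho^{18}\le F\le1$ by (3). Flipping two pairs at once preserves $F$. Let $F'$ be the result of flipping any one pair, and put $S=(F+F')/2$. It remains to compute $(F-F')/2$, which changes sign under every single flip.

Let $\psi(v_1,v_2,v_3)=\mathbb E\prod_i(X+v_i)$ for $X\sim\mu$. Let $P_{\rm odd}$ and $P_{\rm even}$ be the products of $\psi(\bar x_i,\bar y_j,\bar z_l)$ over the triples of odd and even sum. The part of $(x_0+\bar x_0)(x_1+\bar x_1)$ that is antisymmetric in $x$ equals $-\frac12\Delta x\,\Delta\bar x$. Antisymmetrising in all three pairs gives $(F-F')/2=\gamma\,\Delta x\,\Delta y\,\Delta z$, with
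$$\gamma=-\tfrac18\mathbb E[\Delta\bar x\,\Delta\bar y\,\Delta\bar z\,P_{\rm odd}]=\tfrac1{16}\mathbb E[\Delta\bar x\,\Delta\bar y\,\Delta\bar z\,(P_{\rm even}-P_{\rm odd})].$$

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in the three numbers $v_i+\alpha$. Then $\psi=e_3+\sigma^2e_1+\kappa$, and differentiation gives
$$\psi^3\,\partial_1\partial_2\partial_3\log\psi=\kappa^2-\kappa(e_3-\sigma^2e_1)+2\sigma^4e_2+2\sigma^6 .$$
The product of any two of the three numbers is at least $\alpha^2\ge3\sigma^2$, so $e_3\ge\sigma^2e_1$. Since $\kappa\le0$ and $\psi\le1$, the mixed derivative is at least $2\sigma^6$.

Now $\log P_{\rm even}-\log P_{\rm odd}$ equals $\Delta\bar x\,\Delta\bar y\,\Delta\bar z$ times the average of this derivative over a box. Both products are at least $\rho^{12}$ by (3). The mean value theorem therefore gives
$$\gamma\ge\tfrac1{16}\cdot2\sigma^6\rho^{12}\cdot(2\sigma'^2)^3=\rho^{18}.\qquad□$$

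The second gadget supplies a small parameter. Fix $R\ge1$. A *damper* between disjoint pairs $x$ and $y$ consists of two disjoint paths, each with $2R+2$ edges and private interior vertices. With *twist* $\theta=1$ the paths join $x_i$ to $y_i$. With twist $\theta=-1$ they join $x_i$ to $y_{1-i}$.

**Lemma 6.** *After division by a positive constant, the damper has factor $S'+\theta\varepsilon\,\Delta x\,\Delta y$, where $\rho^{2R+2}\le\varepsilon\le\rho^R$. The function $S'$ is unchanged by flipping either pair. Both $S'$ and the whole factor lie in $[\rho^4,1]$. The divisor, $S'$ and $\varepsilon$ do not depend on $\theta$.*

*Proof.* Let $T(u,u')$ be the factor of one path with endpoints $u,u'$, and let $T_0$ be the expected product of its $2R$ inner edges. By (3),
$$4^{-R}\le T_0\le1,\qquad\alpha'^2\le T/T_0\le1.$$
We divide the damper's factor by $T_0^2$, and let $S'$ be the average of the results for the two twists.

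In the basis $(1,u)$, the bi-affine function $T$ has a $2\times2$ coefficient matrix. This matrix is a product of one matrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ per edge and one matrix $\left(\begin{smallmatrix}1&\mathbb EX\\\mathbb EX&\mathbb EX^2\end{smallmatrix}\right)$ per interior vertex. There are $R$ upper and $R+1$ lower interior vertices, so its determinant is $\sigma'^2\rho^{2R}$. Hence
$$T(x_0,y_0)T(x_1,y_1)-T(x_0,y_1)T(x_1,y_0)=\sigma'^2\rho^{2R}\,\Delta x\,\Delta y.$$
Thus $\varepsilon=\sigma'^2\rho^{2R}/(2T_0^2)$, which lies between $\rho^{2R+2}$ and $(16\rho^2)^R\le\rho^R$. □

Constants do not affect the distribution (2), so we always use the divided factor. We call $S$ or $S'$ the *even part* of a gadget, and the other summand its *odd part*.

### 3.3 Rings

Odd parts let us multiply by differences of values. The next lemma turns differences into arbitrary linear forms. Write $V(u_1,\dots,u_d)=\prod_{i<j}(u_i-u_j)$.

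**Lemma 7.** *Let $\ell$ be a sum of $d\ge2$ terms of the form $\pm y$, with each $y$ an upper vertex. One can list $e=O(d^2)$ pairs, made of these and new upper vertices, such that the product of their differences has expectation $c\ell+c'$ over the new vertices. Here $c,c'$ are constants and $c\ge(\rho/e)^{O(e)}$. The list does not depend on $\omega$.*

*Proof.* Take new vertices $u_1,\dots,u_d$, and list pairs whose differences multiply to $V(u_1,\dots,u_d)V(u_2,\dots,u_d)$. For each term $+y$, add the pair $(u_1,y)$. For each term $-y$, take two further new vertices $\xi,\xi'$ and add $(\xi,\xi')$, $(y,\xi)$ and $(\xi,u_1)$. These three contribute
$$\mathbb E_\xi[(\xi-\alpha)(y-\xi)(\xi-u_1)]=\sigma^2(u_1+y)-\mathrm{Cov}(\xi,\xi^2).$$
Up to a power of $\sigma^2$, the terms together contribute a monic polynomial of degree $d$ in $u_1$. Its coefficient of $u_1^{d-1}$ is a constant minus $\ell$. Moreover,
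$$\mathbb E[V(u_1,\dots,u_d)\,u_1^j\,V(u_2,\dots,u_d)]=\begin{cases}0&\text{if }j\le d-2,\\ \mathbb E[V(u_1,\dots,u_d)^2]/d&\text{if }j=d-1.\end{cases}$$
Indeed, for $j\le d-2$ every monomial of $u_1^jV(u_2,\dots,u_d)$ has two equal exponents. For $j=d-1$ this polynomial consists of $(d-1)!$ of the $d!$ signed monomials of $V(u_1,\dots,u_d)$, which all contribute equally.

After reversing one pair in the list, we obtain $c\ell+c'$ with $c\ge\sigma^{2d}\,\mathbb E[V^2]/d$. Confine the $u_i$ to subintervals of $[M-\rho,M]$ that have length $\rho/(2d)$ and are at least that far apart. Lemma 4 then gives $\mathbb E[V^2]\ge(\rho/d)^{O(d^2)}$. Since $e\ge d^2/2$, the bound on $c$ follows. □

Let $B_1,\dots,B_r$ be $n\times n$ matrices with entries in $\{-1,0,1,2,3\}$. Let $\theta\in\{\pm1\}^r$, and let $I$ be a tuple of two or three distinct contenders, with values $a_I$. Take new upper vertices $y_{bj},y'_{bj}$ for $b\le r$ and $j\le n$, and put
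$$\ell_i=\sum_{b,j}(B_b)_{ij}\,y_{bj}\qquad(i=1,\dots,n).$$
Write each $\ell_i$ as a sum of at least two terms $\pm y_{bj}$, adding two cancelling terms if necessary.

A *ring* consists of two *hub* pairs joined by $r+1$ internally disjoint chains of pairs. All these chain pairs consist of new vertices. Consecutive pairs are joined by a *step*, which is a damper or a parity gadget. The third pair of a parity gadget is its *label*.

* One chain, the *trunk*, consists of parity gadgets. Its labels are the pairs of Lemma 7 for each $\ell_i$, followed by one or three pairs of contenders whose differences multiply to $V(a_I)$.
* The other chains are *branches*. Branch $b$ has $n$ parity gadgets with labels $(y_{bj},y'_{bj})$, followed by a damper with twist $\theta_b$.

All vertices of a ring except the contenders are private to it. Expand its factor by choosing the even or the odd part of each step. The *order* of a term is the number of dampers whose odd part is chosen.

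**Lemma 8.** *In a ring with at most $s$ steps, the terms of order zero sum to a function $Z_I(a_I)\in[\rho^{18s},1]$. The terms of order one sum to*
$$\varepsilon\,c_{|I|}\,V(a_I)\sum_b\theta_b\operatorname{per}B_b,\qquad\text{where }c_{|I|}\ge(\rho/s)^{O(s)}.$$
*The function $Z_I$ and the constant $c_{|I|}$ do not depend on $\theta$, and depend on $I$ only through its length.*

*Proof.* Flipping a chain pair preserves the underlying measure, the labels and all even parts. A term therefore vanishes unless each chain pair meets an even number of odd parts. In other words, the odd parts must fill an even number of whole chains. The only surviving term of order zero uses even parts everywhere, which gives $Z_I$.

A surviving term of order one uses the odd parts of the trunk and of one branch $b$. Integrate out the new vertices from Lemma 7. The term becomes $\theta_b\varepsilon V(a_I)$, times a power of $\gamma$, times the expectation of
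$$\prod_{i}(k_i\ell_i+k_i')\ \prod_j(y_{bj}-y'_{bj})\ \prod_x(\Delta x)^2\ \prod(\text{even parts of the other branches}).$$
Here $k_i,k_i'$ are the constants from Lemma 7, and $x$ ranges over the pairs on the two chains.

The vertices $y_{bj},y'_{bj}$ occur only in the first two products. Integrating over them kills every monomial of the first product that misses some $y_{bj}$. That product has degree at most $n$, so only the monomial $\prod_jy_{bj}$ survives. The result is the constant $\sigma^{2n}(\prod_ik_i)\operatorname{per}B_b$.

The expectation of the last two products is the same for every $b$, since the branches have identical even parts up to renaming vertices. It is at least $(2\sigma^2)^s\rho^{18s}$. Multiplying the lower bounds proves the claim. □

## 4. MINIMISING THE ERROR

### 4.1 Prescribing the Margins

We attach a ring to every tuple of two or three contenders. Without the odd parts, the contenders would be interchangeable and all their margins would be zero. The twists break this symmetry in a controlled way.

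**Theorem 1.** *Fix a rational $p\in(\frac12,1]$. Let $k\ge2$, let 3-CNF formulas $\varphi_{ij}$ be given for distinct $i,j\in\{1,\dots,k\}$, and put $g_{ij}=\#\varphi_{ij}-\#\varphi_{ji}$. One can construct in polynomial time votes of the form in Lemma 1, on candidates that include $1,\dots,k$, such that:*

1. *every optimal ranking begins with a ranking of $1,\dots,k$ that maximises $\langle\cdot,g\rangle$;*
2. *$w_{ij}$ has the sign of $g_{ij}$ whenever $g_{ij}\ne0$.*

*Proof.* **Construction.** Apply Valiant's theorem to each formula, and represent the number $1$ by the matrix $(1)$. Pad with diagonal blocks $(2)$ and $(1)$. This gives matrices of a common size whose permanents are $C\cdot\#\varphi_{ij}$ and $C$, for a common integer $C\ge1$. Let $B_1,\dots,B_r$ list each of them twice. By a choice of twists, the two copies of a matrix contribute $2$, $0$ or $-2$ times its permanent.

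The contenders are $0,1,\dots,k$. For tuples $I$ of two or three distinct contenders, define $\beta_I$ to be alternating in $I$, with
$$\beta_{(i,0)}=1,\qquad\beta_{(i,j,0)}=g_{ij},\qquad\beta_I=0\ \text{ if }0\notin I.$$
Attach one ring to each $I$, with twists such that $\sum_b\theta_b\operatorname{per}B_b=2C\beta_I$. Choosing these twists does not require knowing any of the counts.

Let $s$ be the total number of steps in all rings. It is polynomial in the input, does not depend on $R$, and exceeds $k$. By padding the matrices, we may assume that $s$ exceeds any given constant. Set $R=s^2$ and $N=2s^3+1$, and apply Lemma 1. Then $s\le L=O(s^3)$ and $m=O(s^4)$.

**Expansion.** Condition on $\Omega$ and $\omega$. Let $a_0,\dots,a_k$ be the contenders' values, let $\Lambda=\prod_i(1-M+a_i)^L$, and let $F$ be the product of the ring factors. By (2), the conditional margins between contenders are the numbers
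$$\hat w_{ij}=\mathbb E[\operatorname{sgn}(a_i-a_j)\,\Lambda F]$$
divided by $\mathbb E[\Lambda F]\in(0,1]$.

Put $Z=\prod_IZ_I$, which is symmetric in the contenders, and define
$$\chi_J=2Cc_{|J|}\,V(a_J)\sum_{I\text{ a reordering of }J}Z/Z_I .$$
The function $\chi_J$ is alternating in the variables of $J$ and symmetric in the others. Permuting the contenders permutes these functions accordingly. Also, $\chi_J$ has the sign of $V(a_J)$, and $|\chi_J|\ge(\rho/s)^{O(s)}|V(a_J)|$.

Expanding all $s$ steps gives $2^s$ terms. Those of order at least two have absolute value at most $\varepsilon^2$. Since $\beta_IV(a_I)$ is unchanged by reordering $I$, Lemma 8 gives
$$\Bigl|F-Z-\varepsilon\sum_{1\le i<j\le k}g_{ij}\chi_{ij0}-\varepsilon\sum_{i=1}^k\chi_{i0}\Bigr|\le2^s\varepsilon^2.$$
By symmetry, $Z$ contributes nothing to $\hat w$. We treat the two sums in turn.

**Triples.** If an entry of $\hat w$ involves at most one of $i,j,0$, exchange two of these three that it does not involve. This shows that $\chi_{ij0}$ contributes zero to it. The contributions to the entries $(i,j)$, $(j,0)$ and $(0,i)$ are equal by cyclic symmetry. Because
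$$\operatorname{sgn}(a_i-a_j)+\operatorname{sgn}(a_j-a_0)+\operatorname{sgn}(a_0-a_i)=\operatorname{sgn}V(a_i,a_j,a_0),$$
each equals $\lambda=\frac13\mathbb E[\Lambda|\chi_{120}|]$. The first sum thus contributes $\varepsilon\lambda\bar g$, where $\bar g$ is the antisymmetric extension of $g$ to $\{0,\dots,k\}$ with zero row sums.

**Pairs.** The second sum is symmetric in $a_1,\dots,a_k$. It therefore contributes $\varepsilon\lambda'h$, where $h_{i0}=-h_{0i}=1$ for $i\ge1$, all other entries of $h$ vanish, and
$$\lambda'=\sum_{i=1}^k\mathbb E[\operatorname{sgn}(a_1-a_0)\,\Lambda\chi_{i0}].$$
For $i\ge2$, the integrand is negative only if $a_0$ lies between $a_1$ and $a_i$. Exchanging $a_0$ and $a_i$ maps each such point to one where the integrand is positive and has the same absolute value. These summands are thus non-negative, and $\lambda'\ge\mathbb E[\Lambda|\chi_{10}|]$.

**Size of the remainder.** Confine the contenders to subintervals of $[M-\rho/L,M]$ that have length $\rho/(2L(k+1))$ and are at least that far apart. There $\Lambda\ge2^{-(k+1)}$. By Lemma 4,
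$$\lambda,\lambda'\ge\delta:=(\rho/L)^{c_0s}$$
for a constant $c_0$. Recall that $\varepsilon\le\rho^{s^2}$, $\rho\le\frac1{36}$ and $L=O(s^3)$. Once $s$ exceeds a constant independent of $\omega$, we have $(k+1)^22^s\varepsilon\le\delta/2$. Hence, for every $\omega$,
$$\bigl|\hat w_{ij}-\varepsilon(\lambda\bar g_{ij}+\lambda'h_{ij})\bigr|\le\frac{\varepsilon\delta}{2(k+1)^2}.\tag{4}$$

**Optimal orders.** Call a ranking of the contenders *good* if it is a maximiser of $\langle\cdot,g\rangle$ followed by $0$. Since $\bar g$ has zero row sums, moving the first contender to the end preserves the $\bar g$-score. When $0$ is last, that score equals the $g$-score of the others. Good rankings therefore maximise the $\bar g$-score. They also maximise the $h$-score, which is largest exactly when $0$ is last.

Any other ranking loses at least $1$ in one of these two integer scores. If $\pi^*$ is good and $\pi$ is not, (4) gives
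$$\langle\pi^*,\hat w\rangle-\langle\pi,\hat w\rangle\ge\varepsilon\delta/2 .$$
Dividing by $\mathbb E[\Lambda F]$ cannot decrease this gap.

We now average over $\omega$. The gap is always positive. By Lemma 3, with conditional probability at least $\frac12$ we have $\rho\ge s^{-O(1)}$, and then $\varepsilon\delta\ge2^{-O(s^2\log s)}$. The complement of $\Omega$ has probability at most $m^2q^{s^3}$. For the true margins between contenders, it follows that
$$\langle\pi^*,w\rangle-\langle\pi,w\rangle\ge2^{-O(s^2\log s)}-(k+1)^2m^2q^{s^3}>0$$
once $s$ is large enough.

By Lemma 2, the contenders occupy the top of every optimal ranking, and reordering them affects no other pair. Their order must therefore be good, which proves the first statement. For the second, (4) gives $\operatorname{sgn}(g_{ij})\hat w_{ij}\ge\varepsilon\delta/2$ when $g_{ij}\neq0$, and the same averaging applies. □

### 4.2 Hardness

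Theorem 1 provides weights that depend linearly on an unknown count $f$. Maximising $2fy-y^2$ forces $y=f$, so an optimal ranking can be made to spell out the count. Terms of lower weight can then run a further computation on it.

**Lemma 9.** *Let $f\in\#\mathrm P$ and $Q'\in\mathrm{P^{NP}}$. From $x$ one can compute in polynomial time an input to Theorem 1 and an item $i^*$ with the following property. In every maximiser of $\langle\cdot,g\rangle$, the item $i^*$ is first if and only if $(x,f(x))\in Q'$. Moreover, $f(x)$ can be read from any maximiser in polynomial time.*

*Proof.* Write $f$ for $f(x)$, and let $f<2^b$ with $b$ polynomial in $|x|$. Take a polynomial-time oracle machine for $Q'$ that makes the same number of queries on all inputs $(x,y)$ with $0\le y<2^b$, whatever the answers.

Following Krentel [14], let $z$ be an $e$-bit number listing, from the most significant bit, proposed answers, a witness field for each query, and an output bit. Build a circuit with fan-in two that simulates the machine on $(x,y)$ with these answers. It accepts if every yes answer has a valid witness and the output bit agrees with the simulation.

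For each $y$, some accepted $z$ has the correct answers. In any accepted $z$, the first wrong answer, if there is one, must be a no in place of a yes. The largest accepted $z$ therefore has the correct answers and the correct output bit.

Introduce a Boolean variable for each bit of $y$ and $z$ and for each gate. Let $\mathrm{viol}$ count the violated gate constraints, including the constraint that the circuit accepts. Put
$$\Phi=z-2^e\,(y^2-2fy+\mathrm{viol}).$$
Then $\Phi-2^ef^2=z-2^e((y-f)^2+\mathrm{viol})$. This is non-negative exactly when $y=f$ and $\mathrm{viol}=0$. So $\Phi$ has a unique maximiser, in which $y=f$ and $z$ is the largest accepted number. Also, $\Phi$ is a sum of polynomially many terms, each depending on at most three variables. Their values have the form $u+u'f$, with integers $u,u'$ computable in polynomial time.

Next form a graph with one vertex for each term and each assignment to that term's variables. Join two vertices if their assignments conflict. Give a vertex the weight $W$ plus the value of its term, where $W$ exceeds twice the sum of the terms' largest absolute values for all $f<2^b$. A maximum-weight independent set then has exactly one vertex per term. It is therefore unique and encodes the maximiser of $\Phi$. Call it $Y^*$.

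The output bit is itself a term of $z$. Let $v_*$ be the vertex that sets this term to $0$. Then $v_*\notin Y^*$ exactly when $(x,f)\in Q'$.

As in Karp's reduction [13], replace each vertex $v$ by two items and an arc $v^-\to v^+$ carrying the weight of $v$. For each edge $uv$, add arcs $u^+\to v^-$ and $v^+\to u^-$, each with a known weight exceeding the total vertex weight. If all these heavy arcs point forward, the set $\{v:v^-\succ v^+\}$ is independent, since an edge inside it would give a forward cycle. Conversely, any independent set $Y$ arises in this way from the ranking
$$(v^+:v\notin Y),\quad(v^-:v\in Y),\quad(v^+:v\in Y),\quad(v^-:v\notin Y).$$
Every ranking of maximum forward weight thus encodes $Y^*$, and hence $f$. Some such ranking starts with $v_*^+$ if and only if $v_*\notin Y^*$.

Let $k$ be the number of items. Multiply all weights by $k$, and add an arc of weight $1$ from $i^*=v_*^+$ to every other item. These arcs have total weight less than $k$. They only break ties, and they put $i^*$ first whenever that is possible.

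Finally, let $g_{ij}$ be the weight from $i$ to $j$ minus the weight from $j$ to $i$. The $g$-score is twice the forward weight minus a constant. Each $g_{ij}$ has the form $u+u'f$ with known integers, so it is a difference of two #P functions of $(x,i,j)$. For each $i<j$, the parsimonious Cook–Levin reduction turns these into $\varphi_{ij}$ and $\varphi_{ji}$. □

We can now prove the main result.

**Theorem 2.** *Fix a rational $p\in(\frac12,1]$.*

1. *WINNER is complete for $\mathrm{P^{NP}}\circ\#\mathrm P$ under polynomial-time many-one reductions.*
2. *Finding an optimal ranking is #P-hard, even under reductions that make a single call. It can be done in polynomial time with one #P query followed by NP queries.*

*For $p<1$, hardness holds with four complete votes. For $p=1$, it holds with votes on pairs that generate a partial order of height three.*

*Proof.* Both hardness claims follow by composing Lemma 9 with Theorem 1.

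For the upper bounds, write $p=p_1/(p_1+p_2)$ with non-negative integers $p_1,p_2$. Give $\tau$ the integer weight $\prod_{i\succ_\tau j}p_1^{n_{ij}}p_2^{n_{ji}}$. The total weight of the rankings with $i\succ j$ is a #P function of $(D,i,j)$ and has polynomially many bits. All these totals can be packed into separate blocks of digits of one #P value.

From that value we obtain an integer matrix that is a positive multiple of $w$. With an NP oracle, binary search finds the best score overall and the best score with a given candidate first. Prefix search then finds an optimal ranking. □

In particular, WINNER is not in PP unless $\mathrm{PH}\cup\oplus\mathrm P\subseteq\mathrm{PP}$. Tie-breaking plays no role, because all optimal rankings of the constructed instances give the same answer. For $p<1$, adding a vote and its reverse leaves the posterior unchanged, so the theorem holds for every fixed even number of complete votes from four upwards.

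### 4.3 Local Search

Even the effect of one adjacent exchange is hard to determine.

**Theorem 3.** *For every fixed rational $p\in(\frac12,1]$, deciding whether $\text{KT-error}(\pi,D)<\text{KT-error}(\pi',D)$ is PP-complete. This holds for the votes in Theorem 2, with $\pi$ and $\pi'$ differing only in the order of their first two candidates. Consequently, computing the error is #P-hard for these votes.*

*Proof.* Use the integer weights above. The two unnormalised errors are #P functions, and PP is exactly the class of languages defined by comparisons $f_1(x)>f_2(x)$ of #P functions. This proves membership.

For hardness, apply Theorem 1 with $k=2$, $\#\varphi_{12}=2f_1(x)$ and $\#\varphi_{21}=2f_2(x)+1$. Then $g_{12}$ is non-zero, and it is positive exactly when $f_1(x)>f_2(x)$. Let $\pi$ start with $1,2$, and obtain $\pi'$ by exchanging them. By (1), $\pi$ has the smaller error exactly when $w_{12}>0$. The last claim follows from $\mathrm{P^{PP}}=\mathrm{P^{\#P}}$. □

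Theorem 3 of [7] states that the better order of two adjacent candidates is given by the majority of the votes on that pair. This would make the comparison easy, but the statement fails in general.

**Example 1.** *Let $p=3/5$, with four votes $a\succ c$ and one vote $b\succ a$. Put $r=(3/2)^4$. The rankings with $a\succ b$ have total relative weight $2r+1=356/32$. Those with $b\succ a$ have total weight $\frac32(r+2)=339/32$. So $a\succ b\succ c$ has a smaller error than $b\succ a\succ c$, although the only vote on this pair prefers $b$.*

## 5. RELATED WORK

The closest result is Theorem 2 of de Weerdt, Gerding and Stein [7]. It reduces counting linear extensions to polynomially many evaluations of the error. That counting problem is #P-complete by Brightwell and Winkler [3], and remains so for height two and for dimension two by Dittmer and Pak [8]. These results concern computing a number, whereas an optimal voting rule returns only an order. Our reduction does not use them.

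Azari Soufiani, Parkes and Xia [1] treat voting rules as Bayesian estimators. For Mallows' model, they prove $\mathrm{P^{NP}_{\parallel}}$-hardness of choosing the candidate most likely to be best. Their loss function differs from ours, and their reduction replicates the votes until the posterior concentrates on Kemeny rankings.

For Kemeny's rule itself, the winner problem is $\mathrm{P^{NP}_{\parallel}}$-complete [12]. Dwork et al. [9] proved NP-hardness with four votes. Peters [18] and Madarasi [15] recently did so with three, and Madarasi also obtained $\mathrm{P^{NP}_{\parallel}}$-completeness of the three-vote winner problem. By Theorem 2, minimising the error is strictly harder than maximising the likelihood unless PH collapses.

Several of our tools are borrowed. Realising a subdivided graph by two pairs of votes follows [9, 2], and the continuous positions generalise Stanley's order polytope [19]. The parity gadget is from [4]. Curticapean has simulated negative weights by differences of unweighted counts [5], and has used Cai–Fürer–Immerman graphs for #P-hardness [6]. The Vandermonde identity in Lemma 7 is the one behind Heine's formula for orthogonal polynomials [20]. Lemma 9 combines the reductions of Krentel [14] and Karp [13] with the conflict graph of Feige et al. [10]. Theorem 1 is in the spirit of McGarvey's theorem [17], with posterior margins in place of majorities and with weights given by counting problems.

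## 6. CONCLUSIONS

Finding a ranking of minimum expected Kendall-tau error is #P-hard at every fixed rational noise level, which answers the question of [7]. The winner problem is complete for one #P query followed by NP queries. Thus both stages of the natural method, computing the posterior margins and then ordering the candidates, contribute to its complexity.

Two limits of the proof suggest further work. It does not cover two complete votes or any odd number of complete votes, so the exact classification for those cases remains to be determined. Also, the margins between our contenders are exponentially small. The results therefore concern exact optimisation, and do not exclude efficient rules whose error is close to the minimum.

## REFERENCES

[1] H. Azari Soufiani, D. C. Parkes, and L. Xia. A statistical decision-theoretic framework for social choice. In *NIPS*, 2014.

[2] G. Bachmeier, F. Brandt, C. Geist, P. Harrenstein, K. Kardel, D. Peters, and H. G. Seedig. k-Majority digraphs and the hardness of voting with a constant number of voters. *J. Comput. Syst. Sci.*, 105, 2019.

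[3] G. Brightwell and P. Winkler. Counting linear extensions. *Order*, 8, 1991.

[4] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[5] R. Curticapean. Parity separation: A scientifically proven method for permanent weight loss. In *ICALP*, 2016.

[6] R. Curticapean. Count on CFI graphs for #P-hardness. In *SODA*, 2024.

[7] M. M. de Weerdt, E. H. Gerding, and S. Stein. Minimising the rank aggregation error. In *3rd Workshop on Exploring Beyond the Worst Case in Computational Social Choice*, 2016.

[8] S. Dittmer and I. Pak. Counting linear extensions of restricted posets. arXiv:1802.06312, 2018.

[9] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the web. In *WWW*, 2001.

[10] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM*, 43, 1996.

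[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, 2nd edition. Wiley, 1971.

[12] E. Hemaspaandra, H. Spakowski, and J. Vogel. The complexity of Kemeny elections. *Theor. Comput. Sci.*, 349, 2005.

[13] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[14] M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.*, 36, 1988.

[15] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[16] C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

[17] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

[18] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[19] R. P. Stanley. Two poset polytopes. *Discrete Comput. Geom.*, 1, 1986.

[20] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.

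[21] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.*, 20, 1991.

[22] L. G. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.*, 8, 1979.

[23] P. Young. Optimal voting rules. *J. Econ. Perspect.*, 9, 1995.
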